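# High-Accuracy Sampling for Lévy-Driven Denoising Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound of Ren, Rotskoff, and Ying for denoising Markov models is the sum of a truncation term, the training loss, and a numerical term that decays polynomially in the number of steps. The numerical term rests on an assumed one-step error bound. We remove that assumption, and obtain stretched-exponential decay, for every Lévy noise whose marginals have finite entropy and for Markov jump processes of bounded rate. The drift, Gaussian part, and Lévy measure are otherwise unrestricted. The data need not be smooth, and the learned density ratios need not be bounded. Our sampler pays only an absolute constant times the training loss. Up to logarithmic factors, including those in the accuracy, its cost is at most the increase in the entropy of the noise. For isotropic $\alpha$-stable noise in $\mathbb R^d$, with any $\alpha\in(0,2)$ and any data having a finite moment of positive order, it reaches excess KL error $\varepsilon$ for the early-stopped law with $d\cdot\mathrm{polylog}(d/\varepsilon)$ calls to the learned model.

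## 1 Introduction

Many generative models corrupt data with a Markov process and learn to run that process backwards. The noise may be Brownian (Song et al., 2021), a finite Markov chain (Lou et al., 2024), or a heavy-tailed Lévy process (Yoon et al., 2023). Benton et al. (2024b) and Ren et al. (2026) treat these choices together as *denoising Markov models*. The main guarantee of Ren et al. is their meta-error bound
$$
D_{\rm KL}(p_0\|\hat q_T)\lesssim D_{\rm KL}(p_T\|q_0)+\mathfrak L+T\kappa^r, \tag{1.1}
$$
where $\mathfrak L$ is the training loss and $\kappa$ is the step size. It presupposes a scheme with one-step error $O(\kappa^{1+r})$, whose constant may depend on the dimension and on the regularity of the model. It also requires the ratio of the learned density to the true density to be regular and bounded above and below.

Much more is now known for two kinds of noise. For Brownian noise, the number of steps is nearly linear in $d$ (Benton et al., 2024a) and can be made polylogarithmic in the accuracy (Chen et al., 2026a). It can be lowered to $\widetilde O(\sqrt d)$, but only by amplifying the loss (Chen et al., 2026b; Wang and Zhang, 2026). For the uniform chain on a finite alphabet, $\tau$-leaping takes $\widetilde O(d/\varepsilon)$ steps (Dmitriev et al., 2026). Uniformization avoids discretization error on the hypercube (Chen and Ying, 2024; Huang et al., 2025).

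These arguments use Gaussian identities or a finite jump rate, and a general Lévy process has neither. The closest result for such noise is due to Hammani and Boyer (2026). For isotropic $\alpha$-stable noise with $1<\alpha<2$, they prove a Wasserstein discretization error of order $\kappa^{1/\alpha}$ under conditions on the data tails and on the score. Extending sharp guarantees to Lévy-driven models is part of Problem V.2 in the survey of Mirafzali and Marinescu (2026).

### 1.1 Contributions

- We give an explicit sampler whose error bound needs no one-step hypothesis (Theorem 3.3). For Lévy noise and any integer $m$, it takes $N=O(m^3\mathcal H+m\log(4T/\delta))$ steps, where $\mathcal H$ is an entropy increment of the noise and $\delta$ is the stopping time. Its numerical error in total variation is $O(Ne^{-m/8})$, and a KL bound follows. To our knowledge, this is the first guarantee with polylogarithmic dependence on the accuracy for noise of infinite jump activity.
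- The proof rests on an estimate valid for all data and all such noises (Proposition A.3). Outside an event of exponentially small probability, the small jumps in one step change the noised density by at most a factor of four. The training loss also controls the learned density ratio across that step.
- For isotropic stable noise we bound the truncation error as well, which gives a complete guarantee for heavy-tailed data (Corollary 4.3). The linear dependence on $\mathcal H$ is optimal up to logarithms in our access model (Proposition 4.1).

The result has two limits. We count calls to the learned model, as defined in Section 3.2, rather than arithmetic operations. State-dependent coefficients are covered only for jump processes of bounded rate and for processes that become Lévy after a change of variables. These classes include the Ornstein–Uhlenbeck, geometric Brownian, stable, uniform, masked, and torus jump models discussed by Ren et al.

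### 1.2 Outline

Section 2 fixes the setting. Section 3 presents the sampler and its guarantee, Section 4 works out examples, and Section 5 lists open questions. The proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 Problem Setting and Notations

The forward process $(x_t)$ lives on a standard Borel space $E$ with a $\sigma$-finite base measure $dx$. It starts from the data law $p_0$ and has marginals $p_t$. Sampling starts from a known law $q_0$. We identify laws with their densities, and $C$ denotes an absolute constant that may change from line to line. For $a,b\ge0$, put
$$D(a,b)=a\log(a/b)-a+b,$$
with the usual conventions at zero.

As in Ren et al. (2026), the learned backward dynamics are parametrized by functions $\varphi_t:E\to(0,\infty)$ that stand in for $p_t$. We assume only that $\varphi$ is jointly measurable and, when the noise has a Gaussian part, that each $\varphi_t$ is locally Lipschitz. No Lipschitz constant enters our bounds.

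### 2.2 Lévy Noise

In **case (L)**, $E$ is $\mathbb R^d$ or $\mathbb T^d$, and $x_t=x_0+Z_t$ for an independent Lévy process $Z$. The process $Z$ has an arbitrary drift, Gaussian covariance $\sum_i a_ia_i^\top$ (possibly zero), and Lévy measure $\nu$. We assume that for $t>0$ the law of $Z_t$ on $E$ has a density $k_t$ with finite entropy $H(t)=-\int k_t\log k_t$. The law $p_0$ is arbitrary. The loss at time $t$ is
$$
\ell_t=\frac12\sum_i\int p_t\Big(\partial_{a_i}\log\frac{\varphi_t}{p_t}\Big)^2dx
+\iint D\Big(p_t(x-z),\,p_t(x)\frac{\varphi_t(x-z)}{\varphi_t(x)}\Big)\nu(dz)\,dx. \tag{2.1}
$$

### 2.3 Jump Processes of Bounded Rate

In **case (J)**, $p_0$ has a density and the generator is $\mathcal Lf(x)=\int(f(y)-f(x))J(x,dy)$. We take $J(x,E)=\lambda$ to be constant, which any bounded rate becomes after adding self-loops. We assume there is a dual kernel $J^*$ with $dx\,J(x,dy)=dy\,J^*(y,dx)$. The loss is
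$$
\ell_t=\iint D\Big(p_t(y),\,p_t(x)\frac{\varphi_t(y)}{\varphi_t(x)}\Big)J^*(x,dy)\,dx. \tag{2.2}
$$

In both cases $\int_0^T\ell_t\,dt$ is the loss in (1.1). We fix $0<\delta\le T$ and need only the smaller quantity
$$\mathfrak L=\int_{\delta/2}^T\ell_t\,dt.$$

## 3 High-Accuracy Denoising Markov Models

We first separate the jumps that the accumulated noise hides from those it does not. We then build one backward step by rejection sampling and chain these steps together.

### 3.1 Mathematical Background

In case (L), define
$$
\omega_t(z)=\big\|\sqrt{k_t(\cdot+z)}-\sqrt{k_t}\big\|_2,\qquad
I(t)=\int\omega_t(z)^2\,\nu(dz)+\sum_i\big\|\partial_{a_i}\sqrt{k_t}\big\|_2^2 .
$$
The next lemma is a Hellinger form of de Bruijn's identity.

**Lemma 3.1 (Entropy of the Noise).** *The functions $t\mapsto\omega_t(z)$ and $I$ are finite and nonincreasing. For $0<a<b$, we have $\int_a^bI(t)\,dt\le H(b)-H(a)$.*

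Fix an integer $m\ge1$, which sets the accuracy. At time $s$, call a jump $z$ *large* if $\omega_{s/m}(z)>1/(4m)$. The rate $\lambda(s)$ of large jumps is nonincreasing in $s$, and Markov's inequality gives
$$\lambda(s)\le16m^2I(s/m). \tag{3.1}$$
Let $J(x,\cdot)$ and $J^*(x,\cdot)$ be the images of $\nu$, restricted to large jumps, under $z\mapsto x+z$ and $z\mapsto x-z$. Let $\mathsf S_h$ be the law of $Z_h$ with its large jumps deleted. All three depend on $s$.

In case (J), every jump is large. We set $\lambda(s)=\lambda$ and $I=0$, and shifts drawn from $\mathsf S_h$ act as the identity.

Steps will have length at most $1/\Lambda(s)$, where
$$
\Lambda(s)=2^{14}\Big(\lambda(s)+mI(s/m)+\frac ms\Big). \tag{3.2}
$$
None of these objects depends on the data or on $\varphi$.

### 3.2 Time-Reversal by Rejection Sampling

For $\varphi=\varphi_s$, the learned backward kernel of large jumps and its total rate are
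$$
J^\varphi(w,dy)=\frac{\varphi(y)}{\varphi(w)}J^*(w,dy),\qquad \lambda^\varphi(w)=J^\varphi(w,E).
$$
The sampler draws from $q_0$ and from the forward noise, including $\mathsf S_h$. It reaches the learned model through two kinds of *call*:

- A **ratio call** returns $\varphi_s(y)/\varphi_s(w)$.
- A **jump call** returns $\lambda^\varphi(w)$ and a draw from $J^\varphi(w,\cdot)/\lambda^\varphi(w)$.

Ren et al. use the second operation to simulate their jump model. In a discrete diffusion model it is one network evaluation. In a continuous space it involves an integral against a finite measure.

Let $\operatorname{clip}$ denote projection onto $[1/4,4]$.

> **Algorithm 1 (One Backward Step).** The input is a state $x$ at time $s+h$, where $h\Lambda\le1$, $\Lambda=\Lambda(s)$, and $\varphi=\varphi_s$.
>
> Draw $c\sim\mathsf S_h$ once and set $w_0=x-c$. Repeat the following trial, always from $w_0$, until it accepts.
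>
> 1. Draw $n\sim\mathrm{Poisson}(2\Lambda h)$.
> 2. For $j=0,\dots,n-1$: with probability $\min\{\lambda^\varphi(w_j),\Lambda\}/(2\Lambda)$, draw $w_{j+1}\sim J^\varphi(w_j,\cdot)/\lambda^\varphi(w_j)$. Otherwise, or if $\lambda^\varphi(w_j)=\infty$, reject.
> 3. Draw $S\sim\mathsf S_h$ and set $y=w_n+c-S$. Accept and return $y$ with probability $\frac18\operatorname{clip}\big(\varphi(y)/\varphi(w_n)\big)$.

Without the two truncations, the ratios would telescope to $\varphi(y)/\varphi(w_0)$. The output would then follow Bayes' rule with prior $\varphi$. The initial shift by $c$ makes the last move $c-S$ symmetric in law, whatever the drift or skewness of the noise.

A trial has $n=0$ with probability at least $e^{-2}$, so it accepts with probability at least
$$a_*=e^{-2}/32.$$
It makes at most three calls on average. Algorithm 1 therefore makes $O(1)$ calls in expectation, for every input and every $\varphi$.

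Let $Q^\varphi(x,c)$ be the output law given $x$ and $c$. Let $Q^p(x,c)$ be the same law with $p=p_s$ in place of $\varphi$. At points where $p(w)=0$, we set $J^p(w,\cdot)=0$ and take the ratio in line 3 to be $1$. Let $P(x)$ be the true law of $x_s$ given $x_{s+h}=x$.

**Proposition 3.2 (One-Step Error).** *Suppose $h\Lambda(s)\le1$. Let $x\sim p_{s+h}$ and $c\sim\mathsf S_h$ be independent, and let $G=\{p_{s+h}(x)\le8e\,p_s(x-c)\}$. Then*
$$
\mathbb P(G^c)+\mathbb E\big[\mathbf 1_G\,\mathrm{TV}(P,Q^p)\big]\le Ce^{-m/8},\qquad
\mathbb E\big[\mathbf 1_G\,D_{\rm KL}(Q^p\|Q^\varphi)\big]\le C\big(h\ell_s+e^{-m/8}\big).
$$

This proposition replaces the one-step assumption behind (1.1).

### 3.3 Meta-Algorithm

> **Algorithm 2 (Inference).**
>
> 1. Set $u_0=\delta/2$ and $b_0=1/(3\Lambda(u_0))$. Continue with $u_{j+1}=u_j+b_j$ and $b_{j+1}=\min\{2b_j,\,1/(3\Lambda(u_{j+1}))\}$. Let $N$ be the last index with $u_N\le T$.
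> 2. For $j<N$, draw $t_j$ uniformly from $[u_j,u_{j+1})$. Set $t_N=T$.
> 3. Start from $q_0$. For $j=N-1,\dots,0$, apply Algorithm 1 from time $t_{j+1}$ to time $t_j$.
> 4. Run the forward process for time $\delta-t_0$ and return the result. Call its law $\hat q$.

**Theorem 3.3 (High-Accuracy Error Bound).** *Algorithm 2 makes at most $CN$ calls in expectation. With $\mathcal H=H(T/m)-H(\delta/(4m))$,*
$$
N\le C\Big(m^3\mathcal H+m\log\frac{4T}\delta\Big)\ \text{ in case (L)},\qquad
N\le C\Big(\lambda T+m\log\frac{4T}\delta\Big)\ \text{ in case (J)}.
$$
*If $\nu=0$, then $m^3$ may be replaced by $m^2$. Put $\varepsilon_m=CNe^{-m/8}$.*

*(i) There is a law $\tilde p$ with $\mathrm{TV}(\tilde p,p_\delta)\le\varepsilon_m$ and*
$$
D_{\rm KL}(\tilde p\|\hat q)\le D_{\rm KL}(p_T\|q_0)+C\,\mathfrak L+\varepsilon_m .
$$

*(ii) Let $\pi$ be $p_\delta$ or $p_0$, and let $V=\|\log_+(d\pi/dq_0)\|_{L^2(\pi)}$, with $V=\infty$ if $\pi\not\ll q_0$. Suppose $\varepsilon_m+\mathrm{TV}(\pi,p_\delta)\le\zeta\le1/4$. Then the mixture $\hat q_\zeta=(1-\zeta)\hat q+\zeta q_0$ satisfies*
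$$
D_{\rm KL}(\pi\|\hat q_\zeta)\le D_{\rm KL}(p_T\|q_0)+C\,\mathfrak L+(V+4)\sqrt\zeta . \tag{3.3}
$$

The three terms of (3.3) compare with those of (1.1) as follows.

1. **Truncation error.** This term is unchanged.
2. **Estimation error.** This is the same loss, multiplied by an absolute constant. No bound on $\varphi_t/p_t$ or on its derivatives is used.
3. **Numerical error.** For $\pi=p_\delta$, this term is at most $\varepsilon$ once $m\ge C\log(N(V+4)/\varepsilon)$. The same holds for $\pi=p_0$ when $\delta$ is small enough. Indeed, $\mathrm{TV}(p_0,p_\delta)\le\delta\|\mathcal L^*p_0\|_1/2$ whenever $p_0$ lies in the $L^1$ domain of the adjoint generator. In case (J) this distance is at most $\lambda\delta$.

**Remark 3.4 (Variants).** On any fixed grid with $t_0\le\delta$, $t_N=T$, and $(t_{j+1}-t_j)\Lambda(t_j)\le1$, the proof gives (i) and (ii) with $\sum_j(t_{j+1}-t_j)\ell_{t_j}$ in place of $\mathfrak L$. In case (J), the proof uses $\varphi$ only through $J^\varphi$, so the estimated ratios need not come from a single function.

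The proof also allows any larger nonincreasing $\Lambda$. Suppose, in case (L), that the learned ratios across large jumps are at most $R\ge1$. After multiplying $\Lambda$ by $R$, ordinary thinning replaces each jump call by one ratio call.

**Remark 3.5 (Comparison with Earlier Work).** Sampling the backward Bayes kernel by truncated rejection is the strategy of Chen et al. (2026a) for Brownian noise. Acceptance tests with a Poisson number of factors go back at least to Beskos and Roberts (2005), and Huang et al. (2025) cap the learned jump rate. Random noise levels are also used by Wang and Zhang (2026).

Our analysis borrows three further tools. The first is the forward–backward martingale decomposition of Lyons and Zheng (1988), used as in Naor et al. (2006). The second is a common-minorant decomposition like the "blanket" of Balle et al. (2019). The third is a stopping-time argument in the style of Hoffmann-Jørgensen (1974). What is new is Algorithm 1 and its analysis for general Lévy noise, chiefly Proposition A.3.

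## 4 Examples

The loss is unchanged by a deterministic time change, and by an invertible smooth change of variables under which $\varphi_t$ transforms as a density. We use this to put the models below into case (L).

### 4.1 Diffusion Process

For standard Brownian noise, $\mathcal H=\frac d2\log(4T/\delta)$, so $N=O(m^2d\log(4T/\delta))$. The Ornstein–Uhlenbeck process $e^{-t/2}(x_0+Z_{e^t-1})$ reduces to this case. Nondegenerate geometric Brownian motion has the same $\mathcal H$ in logarithmic coordinates.

This count has the same order as the bound of Chen et al. (2026a) in the ambient dimension. Each of our calls returns one number, whereas each of theirs returns a score vector. We do not improve the known score-query complexity for Brownian noise. There, a linear number of queries is already necessary if the loss may be multiplied only by a constant (Wang and Zhang, 2026, Corollary 2.3). For ratio calls there is an elementary lower bound.

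**Proposition 4.1 (Linear Cost Is Necessary).** *Let $Z$ be standard Brownian motion in $\mathbb R^d$, and let $\delta\le10^{-4}$. Consider a sampler that sees the data only through ratio calls and makes at most $d/4$ of them in expectation on every input. There is a point mass $p_0$ at some $a$ with $|a|^2\le16d$ such that, even with $\varphi_t=p_t$, the output is at total variation distance at least $1/8$ from $p_\delta$.*

### 4.2 Jump Process with Finite State Spaces

On $[K]^d$ with $K\ge2$, resample each coordinate uniformly at rate one, and let $q_0$ be uniform.

**Corollary 4.2.** *Let $\varepsilon\in(0,1)$ and $\Xi=\log(4d\log K/\varepsilon)$. The parameters can be chosen so that, for every $p_0$, we have $D_{\rm KL}(p_0\|\hat q_\zeta)\le C\mathfrak L+\varepsilon$ with $O(d\,\Xi+\Xi^2)$ expected calls.*

On the hypercube, comparable rates follow from uniformization. Theorem 3.3 applies to every bounded-rate kernel with a dual, without product structure or reversibility.

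### 4.3 General Lévy Process

First suppose that $Z$ is a standard Brownian motion in $\mathbb R^d$ plus any independent square-integrable Lévy process. Gaussian upper and lower bounds on the entropy give
$$
\mathcal H\le\frac d2\log\frac{4T\operatorname{tr}\operatorname{Cov}(Z_1)}{d\,\delta}.
$$
So the jumps, however frequent, affect the number of calls only through a logarithm.

Next let $Z$ be any nondegenerate $\alpha$-stable process, whether isotropic, coordinatewise, or skewed. Scaling gives $\mathcal H=\frac d\alpha\log(4T/\delta)$. The Lévy–Itô model of Yoon et al. (2023) is $e^{-t/\alpha}(x_0+Z_{e^t-1})$ with $Z$ isotropic. For this noise we can bound every term of (3.3).

**Corollary 4.3 (Heavy-Tailed Data).** *Let $\mathbb Ee^{i\xi\cdot Z_t}=e^{-t|\xi|^\alpha}$ with $0<\alpha<2$. Suppose $\mathbb E|x_0|^r\le M$ for some $r\in(0,2]$. For $\delta,\varepsilon\in(0,1)$, put $\Xi=\log\frac{d(2+M)}{\delta\varepsilon}$. With $q_0=k_T$ and suitable $T,m,\zeta$,*
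$$
D_{\rm KL}(p_\delta\|\hat q_\zeta)\le C\,\mathfrak L+\varepsilon ,
$$
*and the expected number of calls is $O_{\alpha,r}(d\,\Xi^4)$.*

**Remark 4.4 (Comparison with Hammani and Boyer, 2026).** Their bound needs polynomially many steps in $1/\varepsilon$. It assumes $\alpha>1$, regularity of the score in time, and data with compact support or a power-law tail of index at least $1+\alpha$. It also measures the score error along the sampler's own trajectory. Corollary 4.3 needs none of these conditions and measures the error under the forward marginals.

The access models differ, however. They analyze a practical sampler that uses only a learned fractional score. We use the learned jump kernel of Ren et al.

## 5 Discussion

For Lévy noise and for bounded-rate jump processes, the numerical term in (1.1) needs no hypothesis and can be made negligible at polylogarithmic cost in the accuracy. In the Lévy case, the entropy of the noise bounds the number of steps.

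Two questions remain open. The first is whether a similar theorem holds for general state-dependent Lévy triplets. Our proof uses the identity $k_s=k_{s/m}^{*m}$, which has no direct analogue there. The second is how to implement a jump call efficiently for isotropic noise in high dimension, where the ratio bound $R$ of Remark 3.4 can be very large. We have not optimized the constants, and we report no experiments.

## Appendix A. Mathematical Analysis of the Sampler

### A.1 Entropy of the Noise

**Proof of Lemma 3.1.** Convolution contracts the Hellinger distance, so $\omega_t(z)$ is nonincreasing in $t$. So is $\|\partial_{a_i}\sqrt{k_t}\|_2=\lim_{\sigma\downarrow0}\omega_t(\sigma a_i)/\sigma$, and hence so is $I$.

Write $\mathbb Ee^{i\xi\cdot Z_h}=e^{-h\psi(\xi)}$, so that
$$\operatorname{Re}\psi(\xi)=\tfrac12\sum_i(a_i\cdot\xi)^2+\int(1-\cos(\xi\cdot z))\,\nu(dz).$$
Let $\varsigma$ be the probability measure on frequencies given by the squared modulus of the Fourier transform of $\sqrt{k_t}$. Plancherel's theorem gives $I(t)=2\int\operatorname{Re}\psi\,d\varsigma$.

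It also shows that the random element $\sqrt{k_t(\cdot-Z_h)}$ of $L^2$ has variance $\int(1-e^{-2h\operatorname{Re}\psi})\,d\varsigma$. This variance is at most
$$
\mathbb E\big\|\sqrt{k_t(\cdot-Z_h)}-\sqrt{k_{t+h}}\big\|_2^2\le\mathbb E\,D_{\rm KL}\big(k_t(\cdot-Z_h)\|k_{t+h}\big)=H(t+h)-H(t).
$$
Thus $H$ is nondecreasing. Dividing by $h$ and applying Fatou's lemma gives $I\le H'$ almost everywhere. Integration proves the inequality, and monotonicity then shows that $I$ is finite. ∎

In Sections A.2–A.4, fix $s$ and $h$ with $h\Lambda(s)\le1$. Write
$$t=s+h,\quad p=p_s,\quad \ell=\ell_s,\quad \lambda=\lambda(s),\quad \Lambda=\Lambda(s),\quad \beta=e^{-m/8}.$$
In any bound involving $\ell$, we may assume $\ell<\infty$. Let $W=c-S$, where $c,S\sim\mathsf S_h$ are independent.

### A.2 Small Jumps

This subsection concerns case (L). Put $k=k_{s/m}$, $I=I(s/m)$, and $\gamma=1/(4m)$. The first lemma is the Lyons–Zheng estimate, and we include its short proof.

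**Lemma A.1.** *Let $\xi$ be a jump process whose rate kernel $R$ has bounded total rate and is symmetric with respect to a $\sigma$-finite measure $\mu$. For $f\in L^2(\mu)$, put $\mathcal E=\iint|f(y)-f(x)|^2R(x,dy)\mu(dx)$. In $L^2$ of the path measure started from $\mu$,*
$$
\|f(\xi_r)-f(\xi_0)\|\le\sqrt{r\mathcal E},\qquad \Big\|\sup_{v\le r}|f(\xi_v)-f(\xi_0)|\Big\|\le\tfrac52\sqrt{r\mathcal E}.
$$

**Proof.** Let $\mathcal A$ be the generator of $\xi$. The martingale $M_v=f(\xi_v)-f(\xi_0)-\int_0^v\mathcal Af(\xi_u)\,du$ satisfies $\|M_r\|^2=r\mathcal E$. Let $\widehat M$ be the same functional of the path reversed on $[0,r]$. By symmetry, it has the same distribution as $M$. Away from jump times,
$$2\big(f(\xi_v)-f(\xi_0)\big)=M_v-\widehat M_r+\widehat M_{r-v}.$$
Taking $v=r$ gives the first bound. Doob's inequality gives the second, with constant $(2+1+2)/2$. ∎

For a finite set $B\ni0$, define
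$$\operatorname{osc}(B)=\int\Big(k(x)-\min_{z\in B}k(x+z)\Big)dx.$$
This quantity increases with $B$, and $\operatorname{osc}(\{0,z\})=\mathrm{TV}(k,k(\cdot+z))\le\omega_{s/m}(z)$. For $z\in B_1$ it satisfies
$$
\operatorname{osc}\big(B_1\cup(z+B_2)\big)\le\operatorname{osc}(B_1)+\operatorname{osc}(B_2). \tag{A.1}
$$
Indeed, the integrand on the left is at most $[k(x)-\min_{B_1}k(x+\cdot)]+[k(x+z)-\min_{B_2}k(x+z+\cdot)]$.

The next lemma turns constant overlap for $k$ into an exponentially strong statement for $p=p_0*k^{*m}$.

**Lemma A.2.** *If $\operatorname{osc}(B)\le1/2$, then $\int\big(p(x)-4\min_{z\in B}p(x+z)\big)_+dx\le\beta$.*

**Proof.** Let $k'=\min_{z\in B}k(\cdot+z)$, which has mass $\vartheta\ge1/2$, and let $k''=k-k'\ge0$. Set
$$v_j=\tbinom mj\,p_0*(k')^{*j}*(k'')^{*(m-j)},$$
so that $p=\sum_{j=0}^mv_j$. For every $z\in B$,
$$
p(\cdot+z)\ge p_0*k^{*(m-1)}*k'=\sum_j\frac jm\,v_j .
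$$
Hence $p-4\min_Bp(\cdot+z)\le\sum_{j<m/4}v_j$. The right side has integral $\mathbb P(\mathrm{Bin}(m,\vartheta)<m/4)$, which is at most $e^{-m/8}$ by Hoeffding's inequality. ∎

Put $g=\log(\varphi/p)$ where $p>0$, and $g=0$ elsewhere.

**Proposition A.3 (Stability under Small Jumps).**
$$
\mathbb E\int\big(p(x)-4p(x+W)\big)_+dx=\mathbb E\int\big(p(x+W)-4p(x)\big)_+dx\le2\beta, \tag{A.2}
$$
$$
\mathbb E\int p(x)\min\{1,|g(x+W)-g(x)|^2\}\,dx\le C(h\ell+\beta). \tag{A.3}
$$

**Proof.** *Step 1: Compound Poisson approximation.* Let $\nu_0$ be the restriction of $\nu$ to jumps that are not large, and let $\check\nu_0$ be its reflection. Let $W^\sigma$ be the compound Poisson process with the finite symmetric jump measure
$$
\nu^\sigma=(\nu_0+\check\nu_0)|_{\{|z|>\sigma\}}+\sigma^{-2}\sum_i(\delta_{\sigma a_i}+\delta_{-\sigma a_i}).
$$
Characteristic functions show that $W_h^\sigma\to W$ in law as $\sigma\downarrow0$. We have $\omega_{s/m}(\sigma a_i)\le\sigma\|\partial_{a_i}\sqrt k\|_2$. Therefore $\int\omega_{s/m}^2\,d\nu^\sigma\le2I$, and for small $\sigma$ every jump $z$ of $W^\sigma$ satisfies $\omega_{s/m}(z)\le\gamma$.

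*Step 2: The range has constant overlap.* Let $B_r=\{W^\sigma_v:v\le r\}$. For $a,b\ge0$ we have $a-b\le2\sqrt a\,|\sqrt a-\sqrt b|$. Cauchy–Schwarz and Lemma A.1, applied to $f=\sqrt k$, therefore give
$$\mathbb E\operatorname{osc}(B_r)\le5\sqrt{2rI}.$$
Take $r=4h/m$. By (3.2), $rI\le2^{-12}m^{-2}$, so the right side is at most $\gamma/2$. Thus $\mathbb P(\operatorname{osc}(B_r)>\gamma)\le1/2$.

Set $\tau_0=0$. Let $\tau_{j+1}$ be the first time $v$ at which
$$\operatorname{osc}\{W^\sigma_u-W^\sigma_{\tau_j}:\tau_j\le u\le v\}>\gamma.$$
The gaps $\tau_{j+1}-\tau_j$ may be realized as i.i.d. variables in $(0,\infty]$. Each exceeds $r$ with probability at least $1/2$. With probability at least $1-\beta$, at least $m/4$ of the first $m$ gaps exceed $r$, and then $\tau_m>h$.

By (A.1), each piece of the path has oscillation at most $2\gamma$: at most $\gamma$ before its last jump, and at most $\gamma$ from that jump. On $\{\tau_m>h\}$, (A.1) therefore gives $\operatorname{osc}(B_h)\le2\gamma m=1/2$. Write $\underline p(x)=\min_{z\in B_h}p(x+z)$. Lemma A.2 yields
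$$
\mathbb E\int(p-4\underline p)_+\,dx\le2\beta. \tag{A.4}
$$
The map $z\mapsto\int(p-4p(\cdot+z))_+$ is bounded and continuous. Letting $\sigma\downarrow0$ gives the inequality in (A.2). The equality there holds because $W$ is symmetric.

*Step 3: Localization to level sets.* Let $\theta\sim N(0,1)$ and define
$$\rho(\Delta)=\mathbb E_\theta|e^{i\theta\Delta}-1|^2=2(1-e^{-\Delta^2/2}).$$
Then $\frac12\min\{1,\Delta^2\}\le\rho(\Delta)\le2\min\{1,\Delta^2\}$.

For $l>0$, the set $A_l=\{p>l\}$ has finite measure. Run $x+W^\sigma$ on $A_l$, suppressing every jump that would leave the set. The resulting rate kernel is symmetric. The process agrees with $x+W^\sigma$ on $[0,h]$ whenever $\underline p(x)>l$.

Apply the first bound of Lemma A.1 to this process with $f=e^{i\theta g}$. Averaging over $\theta$ and integrating over $l$ gives
$$
\mathbb E\int\underline p(x)\,\rho\big(g(x+W^\sigma_h)-g(x)\big)\,dx\le h\int F\,d\nu^\sigma, \tag{A.5}
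$$
where
$$F(z)=\int\min\{p(x),p(x+z)\}\,\rho\big(g(x+z)-g(x)\big)\,dx=F(-z).$$

*Step 4: Comparison with the loss.* Suppose $p(x),p(x+z)>0$ and put $\Delta=g(x+z)-g(x)$. Then
$$
D\Big(p(x),\,p(x+z)\frac{\varphi(x)}{\varphi(x+z)}\Big)=p(x)(e^{-\Delta}-1+\Delta)\ge e^{-1}p(x)\min\{1,\Delta^2\}.
$$
So $\int F\,d(\nu_0+\check\nu_0)$ is at most $4e$ times the jump term of (2.1).

For a Gaussian direction $a=a_i$, put $u=\sqrt p$ and $U=ue^{i\theta g}$. Along almost every line in direction $a$, a version of $p$ is a Gaussian convolution. On such a line it is smooth, and either positive or identically zero. Hence $U$ is locally absolutely continuous on these lines, and
$$|\partial_aU|^2=(\partial_au)^2+\theta^2p\,(\partial_ag)^2.$$
Both terms are integrable, because $\|\partial_au\|_2\le\|\partial_a\sqrt{k_s}\|_2$ and $\ell<\infty$.

Now use $\min\{p(x),p(y)\}\le u(x)u(y)$ together with the identity
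$$|U(y)-U(x)|^2=(u(y)-u(x))^2+u(x)u(y)\,|e^{i\theta g(y)}-e^{i\theta g(x)}|^2.$$
They give
$$
\frac{F(\sigma a)}{\sigma^2}\le\mathbb E_\theta\|\partial_aU\|_2^2-\frac{\|u(\cdot+\sigma a)-u\|_2^2}{\sigma^2}\ \xrightarrow[\sigma\downarrow0]{}\ \int p\,(\partial_ag)^2 .
$$
Altogether, $\limsup_{\sigma\downarrow0}\int F\,d\nu^\sigma\le4e\,\ell$.

Finally, $p\le4\underline p+(p-4\underline p)_+$. The map $z\mapsto\int p(x)\rho(g(x+z)-g(x))\,dx$ is bounded, and it is continuous because translation is continuous in measure on bounded sets. Combining (A.4) with (A.5) and letting $\sigma\downarrow0$ gives
$$\mathbb E\int p(x)\,\rho\big(g(x+W)-g(x)\big)\,dx\le16e\,h\ell+4\beta.$$
This proves (A.3). ∎

In case (J) the shifts are trivial, so (A.2) and (A.3) hold with left sides equal to zero. From here on we treat the two cases together.

### A.3 Large Jumps

Let $p'=p\,e^{h(J-\lambda)}$ be the density obtained from $p$ by running only the large jumps for time $h$.

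**Lemma A.4.** *We have*
$$
\int(p'-ep)_+\le e^{-m},\qquad\int p\,(\lambda^p-\Lambda)_+\le\Lambda e^{-m}, \tag{A.6}
$$
*and*
$$
p(w)\,dw\,J^p(w,dw')=p(w')\,dw'\,J(w',dw). \tag{A.7}
$$
*In particular, $pJ^p=\lambda p$.*

**Proof.** We may assume $\lambda>0$. Let $f_n$ be the density of $x_s$ given that $n$ large jumps occur in $[0,s]$, where "large" is defined at time $s$. Then $f_nJ=\lambda f_{n+1}$. Write $\pi_n(a)$ for the Poisson weights with mean $a$. It follows that
$$
p=\sum_n\pi_n(\lambda s)f_n,\qquad p'=\sum_n\pi_n(\lambda t)f_n,\qquad pJ=\sum_n\frac ns\,\pi_n(\lambda s)f_n .
$$
The last formula shows that $pJ\ll p$. Together with duality, this gives (A.7) and $p\lambda^p=pJ$.

By (3.2), $t\le2s$ and $\Lambda s\ge4\lambda s+m$. A Poisson variable $X$ with mean at most $\lambda t$ therefore satisfies $\mathbb Ee^{X-\Lambda s}\le e^{-m}$.

For $n\le\Lambda s$, we have $\pi_n(\lambda t)/\pi_n(\lambda s)\le(1+h/s)^n\le e$. So the first integral in (A.6) is at most $\mathbb P(\mathrm{Poisson}(\lambda t)>\Lambda s)\le e^{-m}$. The second is at most
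$$s^{-1}\,\mathbb E\big(\mathrm{Poisson}(\lambda s)-\Lambda s\big)_+\le e^{-m}/s\le\Lambda e^{-m}.\qquad∎$$

### A.4 One-Step Error

**Proof of Proposition 3.2.** *Step 1: The event $G$.* Given $c$, the point $w_0=x-c$ has density
$$r_c(w)=p_t(w+c)=\mathbb E_S\,p'(w+c-S).$$
Where $r_c>8ep$, we have $r_c\le2(r_c-4ep)$. Jensen's inequality, (A.2), and (A.6) then give
$$
\mathbb P(G^c)\le2\,\mathbb E\int\big(p'(w+W)-4ep(w)\big)_+dw\le2e^{-m}+4e\beta\le13\beta .
$$

*Step 2: Error from the truncations.* Let $\mathsf T^p(c,w_0;dy)$ be the sub-probability law of the accepted output of one trial run with $p$. Its mass is at least $a_*$, and its normalization is $Q^p$. We compare two measures on triples $(c,w_0,y)$:
$$
\begin{aligned}
\mathsf M&=\mathsf S_h(dc)\,p(w_0)\,dw_0\,\mathsf T^p(c,w_0;dy),\\
\mathsf M^\circ&=\tfrac18e^{(\lambda-2\Lambda)h}\,\mathsf S_h(dc)\,r_c(w_0)\,dw_0\,P(w_0+c;dy).
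\end{aligned}
$$
On tuples $(c,S,n,w_0,\dots,w_n)$, define
$$
\mathsf B=\mathsf S_h(dc)\,\mathsf S_h(dS)\,e^{-2\Lambda h}\frac{h^n}{n!}\,dw_n\prod_{j=1}^nJ(w_j,dw_{j-1}).
$$
Set $y=w_n+c-S$ and $\chi=\min\{1,\Lambda/\lambda^p\}$. By (A.7), $\mathsf M$ is the image of
$$
\tfrac18\,p(w_n)\operatorname{clip}\big(p(y)/p(w_n)\big)\prod_{j<n}\chi(w_j)\cdot\mathsf B .
$$
The measure $\mathsf M^\circ$ is the image of $\frac18p(y)\,\mathsf B$. Indeed, after normalizing the latter, $y$ has law $p$, and $w_0+c$ is obtained from $y$ by adding $S$ and running the large jumps for time $h$.

The two densities with respect to $\mathsf B$ differ by at most
$$
\tfrac18\Big[\big(p(y)-4p(w_n)\big)_++\big(\tfrac14p(w_n)-p(y)\big)_+\Big]+\tfrac12\,p(w_n)\Big(1-\prod_{j<n}\chi(w_j)\Big).
$$
The first term integrates to at most $\beta$, by (A.2) and $e^{(\lambda-2\Lambda)h}\le1$.

For the second term, write
$$1-\prod_{j<n}\chi(w_j)=\sum_{j<n}(1-\chi(w_j))\prod_{j<i<n}\chi(w_i),$$
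and use (A.7) to return to the kernels $J^p$. In the $j$th summand, the first $j$ kernels send $p$ to $\lambda^jp$. The next contributes $(1-\chi)\lambda^p=(\lambda^p-\Lambda)_+$. Each later kernel $\chi J^p$ has mass at most $\Lambda$. By (A.6) and $\lambda\le\Lambda$, the second term therefore integrates to at most
$$\sum_ne^{-2\Lambda h}\frac{h^n}{n!}\,n\Lambda^ne^{-m}\le e^{-m}.$$
Thus $\|\mathsf M-\mathsf M^\circ\|_1\le2\beta$.

For nonzero finite measures $\mathsf a$ and $\mathsf b$, the total variation distance between their normalizations is at most $\|\mathsf a-\mathsf b\|_1/\|\mathsf b\|_1$. Apply this for each $(c,w_0)$ with $\mathsf b=p(w_0)\mathsf T^p$. Since $r_c\le8ep$ on $G$,
$$
\mathbb E\big[\mathbf 1_G\,\mathrm{TV}(P,Q^p)\big]\le\frac{8e}{a_*}\,\|\mathsf M-\mathsf M^\circ\|_1\le C\beta .
$$

*Step 3: Error from learning.* Complete $\mathsf T^p$ and its analogue $\mathsf T^\varphi$ to probability measures by adding a rejection symbol. The chain rule gives $a_*D_{\rm KL}(Q^p\|Q^\varphi)\le D_{\rm KL}(\mathsf T^p\|\mathsf T^\varphi)$. Since $r_c\le8ep$ on $G$, it suffices to bound $\mathbb E\,D_{\rm KL}(\mathsf T^p\|\mathsf T^\varphi)$ when $w_0\sim p$ is independent of $c$.

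We apply the chain rule to the stages of a trial. Given $c$ and $n$, the sub-probability law of each surviving $w_j$ under the $p$-trial is at most $(\lambda/2\Lambda)^jp\le p$.

Consider a jump stage at $w$. Let $a,\hat a\le1/2$ be the survival probabilities under $p$ and $\varphi$. Let $\mathsf K$ be the KL divergence between the normalized jump kernels, with $\mathsf K=0$ if $\lambda^p(w)=0$. The divergence of the stage is
$$a\mathsf K+D(a,\hat a)+D(1-a,1-\hat a).$$
We have $D(1-a,1-\hat a)\le2(a-\hat a)^2\le2D(a,\hat a)$. Moreover, $D$ is homogeneous, and capping both of its arguments at $\Lambda$ cannot increase it. The divergence of the stage is therefore at most
$$
\frac3{2\Lambda}\Big(\lambda^p\mathsf K+D(\lambda^p,\lambda^\varphi)\Big)=\frac3{2\Lambda}\int D\Big(\frac{p(y)}{p(w)},\frac{\varphi(y)}{\varphi(w)}\Big)J^*(w,dy).
$$
Here $\lambda^p$ and $\lambda^\varphi$ are finite $p$-almost everywhere, because $\int p\lambda^p=\lambda$ and $\ell<\infty$. The integral of the last display against $p$ is at most $3\ell/(2\Lambda)$. Since $\mathbb En=2\Lambda h$, the jump stages contribute at most $3h\ell$ in total.

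In the last stage, both acceptance probabilities lie in $[1/32,1/2]$. Their KL divergence is thus at most $64$ times their squared difference. If $p(y)>0$, the difference is at most $\frac12\min\{1,|g(y)-g(w_n)|\}$. The event $p(y)=0$ has probability at most $2\beta$ by (A.2). By (A.3), this stage contributes at most $C(h\ell+\beta)$. ∎

### A.5 Overall Error Bounds

**Proof of Theorem 3.3.** *Step 1: The grid.* The function $\Lambda$ is nonincreasing, so $(b_j)$ is nondecreasing. Also $b_j\le u_j$, which gives $u_1\le\delta$, $N\ge1$, and $t_0\le\delta$. The steps satisfy
$$h_j:=t_{j+1}-t_j\le b_j+b_{j+1}\le3b_j\le1/\Lambda(t_j).$$
Consequently $\mathbb E\sum_jh_j\ell_{t_j}\le3\mathfrak L$.

Put $A=\int_{\delta/4}^T\Lambda$. If $b_j=1/(3\Lambda(u_j))$, then $1\le3\int_{u_j}^{u_{j+1}}\Lambda(u/2)\,du$. So there are at most $6A$ such indices $j<N$. At every other index $b_j$ doubles, which happens at most
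$$\log_2(T/b_0)=\log_2(12T/\delta)+\log_2\big(\delta\Lambda(\delta/2)/4\big)\le2A$$
times. Hence $N\le8A$.

Lemma 3.1 gives $\int_{\delta/4}^TI(s/m)\,ds\le m\mathcal H$. The bounds on $N$ now follow from (3.1) and (3.2). Each step makes $O(1)$ calls in expectation, as shown in Section 3.2.

*Step 2: Proof of (i).* Fix the grid. We define an auxiliary chain that starts from $p_T$ and carries a flag, initially *alive*. At each step it draws $c$ and then proceeds as follows.

- If it is alive and $G$ holds, it draws $y\sim Q^p$. It stays alive with probability $\frac{d(P\wedge Q^p)}{dQ^p}(y)$.
- Otherwise it draws $y\sim Q^\varphi$ and is dead from then on.

By induction, the sub-probability law of the alive state at time $t_j$ is at most $p_{t_j}$. Proposition 3.2 then bounds the probability of dying at each step by $C\beta$. So the final law of the chain is within $CN\beta$ of $p_{t_0}$ in total variation.

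Given the current state and $c$, the next state is drawn from a mixture of $Q^p$ and $Q^\varphi$. The weight on $Q^p$ is $\mathbf 1_G$ times the conditional probability of being alive. By the chain rule, convexity, and Proposition 3.2, step $j$ increases the KL divergence from the auxiliary chain to the sampler by at most $C(h_j\ell_{t_j}+\beta)$. Initially this divergence equals $D_{\rm KL}(p_T\|q_0)$.

Run both chains forward for time $\delta-t_0$ and average over the grid. Data processing and joint convexity give (i), with $\tilde p$ the resulting law of the auxiliary chain.

*Step 3: Proof of (ii).* Assume that the right side of (3.3) is finite, and use densities with respect to a common dominating measure. Put $\pi_1=\min\{\pi,\tilde p\}$ and $\pi_2=\pi-\pi_1$. Both $\pi_2$ and $\tilde p-\pi_1$ have mass $\zeta_0\le\zeta$. The log-sum inequality gives
$$
D_{\rm KL}(\pi\|\hat q_\zeta)\le\int\pi_1\log\frac{\pi_1}{(1-\zeta)\hat q}+\int\pi_2\log\frac{\pi_2}{\zeta q_0}.
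$$
The first integral is at most
$$2\zeta+D_{\rm KL}(\tilde p\|\hat q)+\int(\tilde p-\pi_1)\log(\hat q/\tilde p).$$
By Jensen's inequality, the last term is at most $\zeta_0\log(1/\zeta_0)\le\zeta\log(1/\zeta)$. By Cauchy–Schwarz, the second integral is at most $\zeta\log(1/\zeta)+V\sqrt\zeta$.

For $\zeta\le1/4$ we have $2\zeta+2\zeta\log(1/\zeta)\le3\sqrt\zeta$. Combining these bounds with (i) and $\varepsilon_m\le\sqrt\zeta$ proves (3.3). ∎

## Appendix B. Example Details

### B.1 Diffusion Process

**Proof of Proposition 4.1.** Draw $a\sim N(0,I_d)$. A ratio call at $(w,y)$ reveals only $\langle a,y-w\rangle$. Stop the sampler if it attempts more than $d/2$ calls, and output $0$ in that case. This changes the output $Y$ with probability at most $1/2$.

Condition on the stopped sampler's randomness and on its replies. The component of $a$ orthogonal to the queried directions is then a standard Gaussian in some dimension $n\ge d/2$. Anderson's inequality and a Chernoff bound show that the conditional probability of $|Y-a|^2\le8\delta d$ is at most
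$$
\mathbb P(\chi_n^2\le16\delta n)\le(16e\delta)^{n/2}\le\tfrac18 .
$$
Under $p_\delta$, the same event has probability at least $7/8$.

The total variation error, averaged over $a$, is therefore at least $\frac78-\frac18-\frac12=\frac14$. Since $\mathbb P(|a|^2>16d)\le\frac1{16}$, some $a$ with $|a|^2\le16d$ has error at least $\frac18$. ∎

### B.2 Jump Process

**Proof of Corollary 4.2.** Here $\lambda=d$. For $\pi=p_0$ we have $V\le d\log K$, and convexity gives $D_{\rm KL}(p_T\|q_0)\le e^{-T}d\log K$. Choose
$$T=\Xi,\qquad \sqrt\zeta=\frac{\varepsilon}{2(d\log K+4)},\qquad \delta=\frac{\zeta}{2d}.$$
Then $\mathrm{TV}(p_0,p_\delta)\le\zeta/2$, and some $m=O(\Xi)$ gives $\varepsilon_m\le\zeta/2$. Theorem 3.3 gives both claims. ∎

### B.3 Stable Process

**Proof of Corollary 4.3.** In this proof, $C'$ and $c'$ denote positive constants that depend only on $\alpha$ and $r$.

Write $Z_1=\sqrt{2A}\,\Gamma$. Here $\Gamma$ is a standard Gaussian vector, and $A$ is independent of $\Gamma$ with $\mathbb Ee^{-uA}=e^{-u^{\alpha/2}}$. Then $\mathbb EA^{-1}=\int_0^\infty e^{-u^{\alpha/2}}du<\infty$. The density of $A$ is positive and continuous on $(0,\infty)$, and is asymptotic to a multiple of $u^{-1-\alpha/2}$. Hence $\mathbb P(R\le A\le2R)\ge c'R^{-\alpha/2}$ for $R\ge1$.

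Fourier inversion bounds $k_1$ from above. Restricting the Gaussian mixture to $A\in[R,2R]$, with $R=1+|x|^2$, bounds it from below. Together with the representation of $Z_1$, these give
$$
-C'd\log(2+|x|)\le\log k_1(x)\le C'd\log(2d),\qquad \big\|\log(2+|Z_1|)\big\|_{L^2}\le C'\log(2d). \tag{B.1}
$$
In particular the entropy is finite, and $H(t)=H(1)+\frac d\alpha\log t$.

Conditioning on $A$ gives $D_{\rm KL}(k_1(\cdot-a)\|k_1)\le|a|^2\,\mathbb E(4A)^{-1}$. By (B.1), the same divergence is at most $C'd^2\log(2+|a|)$. Use the first bound for $|a|\le1$ and the second for $|a|>1$. The divergence is then at most $C'd^2|a|^r$ for all $a$. Convexity and scaling yield
$$
D_{\rm KL}(p_T\|k_T)\le C'd^2M\,T^{-r/\alpha}.
$$
This is at most $\varepsilon/2$ for some $T\ge1$ with $\log T\le C'\Xi$.

Next we bound $V$ for $\pi=p_\delta$. We have $p_\delta\le\delta^{-d/\alpha}\|k_1\|_\infty$ and $k_T(x)=T^{-d/\alpha}k_1(T^{-1/\alpha}x)$. Moreover, $T^{-1/\alpha}|x_\delta|$ is stochastically dominated by $|x_0|+|Z_1|$. By (B.1),
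$$
V\le\overline V:=C'd\big(\Xi+\sqrt{1+M}\big).
$$

Take $\sqrt\zeta=\varepsilon/(2(\overline V+4))$. Theorem 3.3 gives $N\le C'm^3d\,\Xi$, so some $m\le C'\Xi$ makes $\varepsilon_m\le\zeta$. Then (3.3) gives the stated error bound, and $N\le C'd\,\Xi^4$. ∎
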